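\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\setcitestyle{open={(},close={)}}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\iid}{\mathrm{iid}}
\newcommand{\ind}{\mathrm{ind}}
\newcommand{\mart}{\mathrm{mart}}
\DeclareMathOperator{\arsinh}{arsinh}

\title{\bf Below the $\sqrt{\eta}$ Barrier: Minimax Mean Estimation and Change Detection under Window-Bounded Contamination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We study heavy-tailed time series in which an adversary may replace an $\eta$ fraction of every window of length at least $k$. For inliers of variance $\sigma^2$, known mean estimators have bias of order $\sigma\sqrt\eta$, and known change detectors need jumps of that size. We show that this can be far from optimal, and we determine the minimax rates up to constants. When $k$ is logarithmic in the sample size, the optimal bias is $\sigma\eta$ for i.i.d.\ inliers, $\sigma\eta\log(1/\eta)$ for independent inliers, and $\sigma\sqrt\eta$ for martingale inliers. The first two rates remain valid when the inliers have only a moment of order $p>1$. The upper bounds hold against an adversary who sees all the data, assume no symmetry, and are dimension-free. We find the whole transition to the classical rate as $k$ grows. For scalar data we also find the smallest jump at which multiple change points can be counted and located to a given accuracy.
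\end{abstract}

\section{Introduction}

How small a change in the mean can be found in contaminated, heavy-tailed data? For inliers with variance $\sigma^2$ and an $\eta$ fraction of outliers, the standard answer is $\sigma\sqrt\eta$. An event of probability $\eta$ can contribute this much to the mean, and the adversary can erase every occurrence of it. This obstruction governs mean estimation~\citep{LM21} as well as change detection~\citep{TCLY26}.

In a time series it is natural to restrict where the outliers fall, since one long burst of them looks exactly like a pair of change points. \citet{BFL22} therefore allow the adversary an $\eta$ fraction of \emph{every} window of length at least $k$, with $k=\Omega(\log n)$. For scalar inliers with martingale dependence they obtain a bias of order $\sqrt\eta$ and build a consistent change detector on it. For the optimality of this bias they appeal to lower bounds from models without a window constraint. They leave dimension-free multivariate detection for future work.

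We show that the window constraint changes the answer. In a long series of independent observations, a few windows contain unusually many large inliers, and in those windows the adversary runs out of budget. A statistic that puts most of its weight on such windows can see the part of the tail that has been erased everywhere else. How much this helps depends on the dependence structure of the inliers, which has no effect on the classical rate.

\subsection{Main Results}

We describe the results for finite variance. They are proved for every moment order $p\in(1,2]$.
\begin{enumerate}
\item We determine the minimax error of mean estimation at confidence $1-\delta$ (Theorems~\ref{thm:up} and~\ref{thm:low}). Let $r$ be the effective dimension, $D=r+\log(1/\delta)$, and $q=\min\{1,\eta+k^{-1}\log_+(n/(kD))\}$. Up to absolute constants the error is
\[
\sigma\sqrt{\frac Dn}+\sigma\cdot
\begin{cases}
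\eta/\sqrt q&\text{for i.i.d.\ inliers},\\
(\eta/\sqrt q)\log(eq/\eta)&\text{for independent inliers},\\
\sqrt\eta&\text{for martingale inliers}.
\end{cases}
\]
If $k=O(\log n)$ and $D\le\sqrt n$, then $q\asymp1$. Heavy-tailed i.i.d.\ data then have bias of order $\sigma\eta$, which in Huber's model is the rate for Gaussian data. The three rates coincide once $k\gtrsim(\log n)/\eta$.

\item We give an algorithm that finds the number of change points and locates each of them to within $w$. It needs jumps of the order displayed above, with $w$ in place of $n$ and $\delta w/n$ in place of $\delta$ (Theorem~\ref{thm:cpup}). No algorithm can handle jumps of smaller order when $r=O(\log(n/(w\delta)))$, and in particular for scalar data (Theorem~\ref{thm:cplow}).
\end{enumerate}

\subsection{Related Literature}

Under the contamination model of~\citet{Hub64}, or under a global replacement budget, the optimal bias for a finite $p$-th moment is $\sigma\eta^{1-1/p}$; see~\citet{LM21,CTBJ22,WR23}. Robust offline change detection is studied by~\citet{FR19} and~\citet{LY21}. For online detection under dynamic Huber contamination, \citet{TCLY26} obtain nearly optimal delays and prove, for $p\ge2$, that jumps below the order $\sigma\eta^{1-1/p}$ cannot be detected. Smaller bias is known under shape assumptions, such as symmetric inliers~\citep{NST23} or outliers that are shifted Gaussians~\citep{KG24}. We make no such assumption. Window constraints on an adversary also appear in channel coding~\citep{DJLSZ25}, and dimension-free estimation for uncontaminated martingales is treated by~\citet{WCMR24}.

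The closest work is~\citet{BFL22}, whose model we use. There are two differences in method.
\begin{itemize}
\item Their estimator averages a bounded influence function of~\citet{Cat12} over the sample. We multiply within blocks and then average over blocks. This is an empirical moment generating function of block sums, and it is dominated by rare blocks.
\item The usual lower bound corrupts each point independently, which violates the window constraint when $\eta k\ll\log n$. We construct couplings that respect the budget in every window with probability one.
\end{itemize}
Our passage from scalars to vectors uses known ideas. It combines the median-of-means principle~\citep{LM19,DL22} with the Gaussian smoothing of directions of~\citet{CG18}; see also~\citet{MZ23}.

\section{Mean Estimation under Contamination}

Let $X_1,\dots,X_n$ be random vectors in $\R^d$, the \emph{inliers}, with natural filtration $(\mathcal F_t)$. Fix $p\in(1,2]$, $\sigma>0$ and an integer $1\le r\le d$. We assume the following.
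\begin{itemize}
\item[\textbf{C1.}] $\E[X_t\mid\mathcal F_{t-1}]=\mu_t$ for deterministic vectors $\mu_t$.
\item[\textbf{C2.}] For every unit vector $v$,
\[
\E\big[|\langle v,X_t-\mu_t\rangle|^p\mid\mathcal F_{t-1}\big]\le\sigma^p,
\qquad
\E\big[\|X_t-\mu_t\|^p\mid\mathcal F_{t-1}\big]\le(\sigma\sqrt r)^p .
\]
\end{itemize}
For $p=2$, this bounds the operator norm of the conditional covariance by $\sigma^2$ and its trace by $r\sigma^2$. In this section $\mu_t=\mu$ for all $t$. We consider three classes $\cC$. The class $\mart$ consists of all such sequences, $\ind$ of the independent ones, and $\iid$ of the i.i.d.\ ones.

\subsection{Contamination Model}

We observe $\widetilde X_1,\dots,\widetilde X_n$, where
\begin{equation}\label{eq:model}
\#\{t\in I:\widetilde X_t\ne X_t\}\le\eta|I|
\quad\text{for every interval }I\subset\{1,\dots,n\}\text{ with }|I|\ge k .
\end{equation}
The positions and values of the outliers may depend on all the inliers, on their law, and on further randomness. Throughout the paper,
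\[
0<\eta\le1/20,\qquad \eta k\ge12,\qquad 0<\delta\le1/10,
\]
and $k$ is an integer. The class $\cC$ and the parameters $p,\sigma,r,\eta,k,\delta$ are known. The letters $c,C$ denote positive constants that depend only on $p$ and may change from line to line.

\subsection{Mean Estimation with Block Products}

For $x\ge1$ and $q\in[\eta,1]$, define
\[
q(x)=\min\Big\{1,\ \eta+\frac1k\log_+\frac xk\Big\},
\qquad
R_\cC(x)=x^{-(1-1/p)}+b_\cC(q(x)),
\]
\[
b_\iid(q)=\eta q^{-1/p},\qquad
b_\ind(q)=\eta q^{-1/p}\log\frac{eq}{\eta},\qquad
b_\mart(q)=\eta^{1-1/p}.
\]

\begin{theorem}\label{thm:up}
Let $D=r+\log(1/\delta)$ and $n\ge\max\{k,10D\}$. For each class $\cC$ there is an estimator $\widehat\mu$ such that, for all inliers in $\cC$ and all contaminations satisfying~\eqref{eq:model},
\[
\PP\big(\|\widehat\mu-\mu\|\le C_*\sigma R_\cC(n/D)\big)\ge1-\delta .
\]
The constant $C_*$ depends only on $p$.
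\end{theorem}

\begin{theorem}\label{thm:low}
In the setting of Theorem~\ref{thm:up}, for every estimator $\widehat\mu$ there are inliers in $\cC$ and a contamination satisfying~\eqref{eq:model} such that
\[
\PP\big(\|\widehat\mu-\mu\|\ge c\,\sigma R_\cC(n/D)\big)>\delta .
\]
\end{theorem}

Huber contamination at level $\eta/2$ satisfies~\eqref{eq:model} with high probability when $k\ge C(\log n)/\eta$. In that range $q\asymp\eta$, so Theorem~\ref{thm:up} agrees with the classical lower bounds.

The estimators rest on the following observation. For i.i.d.\ data and $f\ge0$, the product of $1+f(X_t)$ over a block of length $k$ has mean $(1+\E f)^k$. The adversary changes this product by a factor of at most $(1+\sup f)^{\eta k}$ in \emph{every} block, and hence changes the average over blocks by at most that factor. After taking the $k$-th root, the damage is of order $\eta\log(1+\sup f)$. For a sample average it would be $\eta\sup f$.

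We now give the scalar estimators. The input is a real sequence $(y_t)$ on $M$ blocks $B_1,\dots,B_M$ of length $k$, a scale $s>0$, and a number $q\in[\eta,1]$. Put $\lambda=q^{1/p}/s$. Let $\ell$ be the least integer with
\[
A:=2^\ell-1\ge(q/\eta)^{1/(p-1)},
\]
so that $1\le\ell\le C\log(eq/\eta)$, and let $\chi(u)=\max\{-A,\min\{u,A\}\}$.

For independent inliers, set
\[
F_\ind(z)=\sum_{b=1}^M\sinh\Big(\sum_{t\in B_b}\psi\big(\lambda(y_t-z)\big)\Big),
\qquad \psi=\arsinh\circ\,\chi .
\]
For i.i.d.\ inliers we save a logarithm by cutting $\chi$ into layers. Let $p'=\sqrt p$ and $\alpha=p'-1$. For $0\le j<\ell$, put
\[
f_j(u)=2^{\alpha j}\min\{(u-2^j+1)_+,\,2^j\},
\qquad\text{so that}\qquad
\chi(u)=\sum_{j<\ell}2^{-\alpha j}\big(f_j(u)-f_j(-u)\big).
\]
Then set
\[
H_j^\pm(z)=\Big(\frac1M\sum_{b=1}^M\prod_{t\in B_b}\big(1+f_j(\pm\lambda(y_t-z))\big)\Big)^{1/k},
\qquad
F_\iid(z)=\sum_{j<\ell}2^{-\alpha j}\big(H_j^+(z)-H_j^-(z)\big).
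\]
Both functions $F_\cC$ are continuous and non-increasing, positive near $-\infty$ and negative near $+\infty$. The scalar estimator $T_\cC(y)$ is the smallest zero of $F_\cC$. It can be found by bisection, at a cost of $O(Mk\ell)$ operations per step.

For vectors, we split the sample into $J$ consecutive groups. For $u\in\R^d$, let $T_j(u)$ be a scalar estimator applied to the projections $\langle u,\widetilde X_t\rangle$ in group $j$. With $\rho_v=N(v,\beta^{-2}I_d)$, define
\begin{equation}\label{eq:agg}
\Delta(z)=\sup_{\|v\|=1}\frac1J\sum_{j=1}^J\rho_v\big\{u:|T_j(u)-\langle u,z\rangle|>\varepsilon\big\}.
\end{equation}
The estimator $\widehat\mu$ is any point with $\Delta(\widehat\mu)\le1/5$, and is $0$ if there is none. The parameters are chosen in Section~\ref{sec:up}. For $d=1$, the median of the $T_j(1)$ can be used instead. We make no claim of computational efficiency for large $d$.

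\section{Offline Change Detection}

We now let the mean vary. Fix an integer $w$, the desired accuracy, and put
\[
D_w=r+\log\frac{n}{w\delta},\qquad \varepsilon_w=C_*\sigma R_\cC(w/D_w).
\]
In this section we assume that $w\ge\max\{k,10D_w\}$ and $n\ge10w$.

\subsection{The Proposed Algorithm}

Algorithm~\ref{alg} compares estimates on adjacent windows, as do the scan statistics of~\citet{NZ12,LY21,BFL22}. The improvement comes from the estimator used in each window.

\begin{algorithm}[h]
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\widetilde X_1,\dots,\widetilde X_n$ and the window length $w$
\FOR{$j=1,\dots,\lfloor n/w\rfloor$}
\STATE $\widehat\mu_j\leftarrow$ the estimator of Theorem~\ref{thm:up} on the window $((j-1)w,jw]$, with $\delta w/n$ in place of $\delta$
\ENDFOR
\STATE Flag every $j<\lfloor n/w\rfloor$ with $\|\widehat\mu_{j+1}-\widehat\mu_j\|>2\varepsilon_w$
\STATE \textbf{Output:} the points $jw$ for which $j$ is flagged and $j-1$ is not
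\end{algorithmic}
\caption{Change Detection with Block Products}\label{alg}
\end{algorithm}

\subsection{The Analysis}

Let $0=\tau_0<\tau_1<\dots<\tau_K<\tau_{K+1}=n$, where $K\ge0$ is unknown. Besides \textbf{C1}, \textbf{C2} and~\eqref{eq:model}, we assume the following.
\begin{itemize}
\item[\textbf{A1.}] The mean $\mu_t$ is constant on each segment $(\tau_{i-1},\tau_i]$. For $\cC=\ind$ the inliers are independent. For $\cC=\iid$ they are also identically distributed within each segment.
\item[\textbf{A2.}] Every segment has length at least $4w$.
\item[\textbf{A3.}] $\|\mu_{\tau_i+1}-\mu_{\tau_i}\|\ge\theta>0$ for $1\le i\le K$.
\end{itemize}
For an output $\widehat\tau_1<\dots<\widehat\tau_{\widehat K}$, the goal is
\begin{equation}\label{eq:goal}
\PP\big(\widehat K=K\text{ and }|\widehat\tau_i-\tau_i|\le w\text{ for all }i\le K\big)\ge1-\delta .
\end{equation}

\begin{theorem}\label{thm:cpup}
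If $\theta>6C_*\sigma R_\cC(w/D_w)$, then Algorithm~\ref{alg} satisfies~\eqref{eq:goal} under \textbf{A1}--\textbf{A3}.
\end{theorem}

\begin{theorem}\label{thm:cplow}
Let $D_w'=1+\log(n/(w\delta))$. If $\theta\le c\,\sigma R_\cC(w/D'_w)$, then no procedure satisfies~\eqref{eq:goal} on all instances obeying \textbf{A1}--\textbf{A3}.
\end{theorem}

Multiplying $x$ by a constant changes $R_\cC(x)$ by at most a constant factor. The two theorems therefore match whenever $r=O(\log(n/(w\delta)))$. For logarithmic $k$ they take a simple form.

\begin{corollary}\label{cor}
Fix $p,\eta,\delta,r$ and constants $a\in(0,1)$, $a'>0$. Let $w=\lceil n^a\rceil$ and $12/\eta\le k\le a'\log n$. For all large $n$, the infimum of the $\theta$ for which~\eqref{eq:goal} is achievable is of order
\[
\sigma\eta\quad(\iid),\qquad\sigma\eta\log(1/\eta)\quad(\ind),\qquad\sigma\eta^{1-1/p}\quad(\mart),
\]
with constants depending only on $p,a,a'$.
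\end{corollary}

\section{Proofs of Main Results}

We repeatedly use the inequality of~\citet{vBE65}: martingale differences $Y_i$ satisfy $\E|\sum_iY_i|^a\le2\sum_i\E|Y_i|^a$ for $1\le a\le2$. In particular, if $W_1,\dots,W_M$ are independent and $\E|W_b|^a\le\Gamma$, then
\begin{equation}\label{eq:vbe}
\PP\Big(\Big|\frac1M\sum_b(W_b-\E W_b)\Big|>\frac12\Big)\le32\,\Gamma M^{1-a}.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:up}}\label{sec:up}

We first analyze the scalar estimators at a constant confidence level.

\begin{lemma}\label{lem:scalar}
There is $C_0=C_0(p)\ge1$ with the following property. Let $C_0\eta\le q\le1$ and $\log M\ge C_0qk$. Let $(x_t)$ be independent real variables with mean $\mu$ and
\[
\sum_{t\in B_b}\E|x_t-\mu|^p\le ks^p\qquad(b\le M).
\]
Then there is an event, determined by $x$ and of probability at least $0.99$, on which
\[
|T_\ind(y)-\mu|\le Cs\,b_\ind(q)
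\]
for every $y$ that differs from $x$ in at most $\eta k$ places of each block. If the $x_t$ are i.i.d., the same holds for $T_\iid$ and $b_\iid$.
\end{lemma}

\begin{proof}
We will choose $h\in(0,q]$ with $h/\lambda\le Cs\,b_\cC(q)$ and show that, with probability at least $0.995$, $F_\cC(z)>0$ at $z=\mu-h/\lambda$ for all such $y$. The same argument applied to $-x$ gives $F_\cC(\mu+h/\lambda)<0$, and the lemma follows by monotonicity.

Let $V_t=\lambda(x_t-z)$, which has mean $h$, and let $e_t=\E|V_t-\chi(V_t)|\le A^{1-p}\E|V_t|^p$. For any $h\in(0,q]$ and any block $B$,
\begin{equation}\label{eq:mom}
\sum_{t\in B}\E|V_t|^p\le2(kq+kh^p)\le4qk,
\qquad
\sum_{t\in B}e_t\le4\eta k .
\end{equation}
The constants $C$ below do not depend on $h$ or $C_0$.

\medskip\noindent\emph{The i.i.d.\ case.}
Fix $j<\ell$ and a sign, and let $Z_t=f_j(\pm V_t)$. If $j=0$, then $Z_t\le1$ and $\E Z_t^2\le\E|V_t|^p\le4q$. If $j\ge1$, then $Z_t\le2^{p'j}$, and $Z_t=0$ unless $|V_t|\ge2^{j-1}$. Hence
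\[
\E Z_t^{p'}\le2^{pj}\cdot4q\,2^{-p(j-1)}\le16q .
\]
In both cases $\E Z_t\le16$ and $\E\min\{Z_t^2,Z_t^{p'}\}\le16q$. For $u\ge0$ we have
\[
1+p'u\le(1+u)^{p'}\le1+p'u+C\min\{u^2,u^{p'}\}.
\]
It follows that
\[
W_b=\prod_{t\in B_b}\frac{1+Z_t}{1+\E Z_t}
\qquad\text{satisfies}\qquad
\E W_b=1,\quad \E W_b^{p'}\le e^{Cqk}.
\]
There are $2\ell\le Cqk$ choices of $j$ and the sign. By~\eqref{eq:vbe}, if $C_0$ is large, then with probability at least $0.995$ the average of the $W_b$ lies in $[1/2,3/2]$ for all of these choices. We work on this event.

Every factor $1+f_j$ lies in $[1,4^{j+1}]$. Passing from $x$ to $y$ therefore changes each block product by a factor of at most $4^{(j+1)\eta k}$ in either direction. Thus
\[
\Big|\log\frac{H_j^\pm(z)}{1+\E f_j(\pm V_1)}\Big|\le\frac{\log2}{k}+(j+1)\eta\log4\le2(j+1)\eta .
\]
The right side is at most $2\ell\eta\le C$, and the denominator is at most $17$. So
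\[
|H_j^\pm(z)-1-\E f_j(\pm V_1)|\le C(j+1)\eta .
\]
Since $\sum_j(j+1)2^{-\alpha j}<\infty$, and $\E\chi(V_1)\ge h-4\eta$ by~\eqref{eq:mom}, we get $F_\iid(z)\ge h-C_1\eta$ with $C_1=C_1(p)$. Take $h=2C_1\eta$, which is at most $q$ if $C_0\ge2C_1$.

\medskip\noindent\emph{The independent case.}
Let $S_b=\sum_{t\in B_b}\psi(V_t)$. Passing from $x$ to $y$ changes this sum by at most
\[
\kappa:=2\eta k\arsinh A\le C\eta k\log(eq/\eta).
\]
Hence $2F_\ind(z)\ge\sum_bW_b$, where now $W_b=e^{S_b-\kappa}-e^{\kappa-S_b}$.

Put $a_t=\E\chi(V_t)\ge h-e_t$ and $c_t=\E\sqrt{1+\chi(V_t)^2}$. Then $\sqrt{1+a_t^2}\le c_t\le1+\E|V_t|^p$. Since $e^{\pm\psi}=\sqrt{1+\chi^2}\pm\chi$, independence gives
\[
\E e^{\pm S_b}=\prod_{t\in B_b}(c_t\pm a_t).
\]
The quantity $\log\frac{c_t+a_t}{c_t-a_t}$ is at least $2a_t/c_t$ if $a_t\ge0$, and at least $-2\arsinh|a_t|\ge2a_t$ if $a_t<0$. In both cases it is at least $2h/c_t-2e_t$. By~\eqref{eq:mom}, $\sum_{t\in B_b}c_t\le5k$, so $\sum_{t\in B_b}1/c_t\ge k/5$. Therefore
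\[
\log\frac{\E e^{S_b}}{\E e^{-S_b}}\ge\frac{2hk}5-8\eta k .
\]
Choose $h$ so that the right side equals $2\kappa+1$. Then $h\le C\eta\log(eq/\eta)$, which is at most $q$ if $C_0$ is large. As $\E e^{S_b}\,\E e^{-S_b}\ge1$, we have $\E e^{S_b}\ge e^{\kappa+1/2}$, and so
\[
\E W_b\ge(1-e^{-1})e^{-\kappa}\E e^{S_b}\ge1 .
\]

It remains to bound the fluctuations. We have $e^{\pm p\psi(u)}\le1\pm pu+C|u|^p$. For $|u|\le1$ this is Taylor's theorem, and for $|u|>1$ it follows from $e^{|\psi(u)|}\le3|u|$. Together with~\eqref{eq:mom} and $\kappa\le hk\le qk$, this gives $\E|W_b|^p\le e^{Cqk}$. By~\eqref{eq:vbe}, $\sum_bW_b>0$ with probability at least $0.995$ if $C_0$ is large.
\end{proof}

Next we analyze~\eqref{eq:agg}. Let $\mathcal G_j$ be generated by the inliers in the first $j$ groups. Conditional probabilities are taken under regular conditional laws.

\begin{lemma}\label{lem:agg}
Let $\mathcal B_j(u)\in\mathcal G_j$ be events, jointly measurable in $u$, such that
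\[
\int\PP(\mathcal B_j(u)\mid\mathcal G_{j-1})\,\rho_v(du)\le1/50
\quad\text{for all }j\text{ and all unit }v.
\]
Suppose that, for all $j$ outside a possibly random set of at most $J/20$ indices, $|T_j(u)-\langle u,\mu\rangle|\le\varepsilon$ for every $u$ at which $\mathcal B_j(u)$ does not occur. If $J\ge5\beta^2+10\log(1/\delta)$, then $\|\widehat\mu-\mu\|\le2\varepsilon$ with probability at least $1-\delta$.
\end{lemma}

\begin{proof}
Let $\Phi(u)=\sum_j\big(\mathbf 1_{\mathcal B_j(u)}-2\PP(\mathcal B_j(u)\mid\mathcal G_{j-1})\big)$. Successive conditioning gives $\E e^{\Phi(u)}\le1$. Hence $\int e^\Phi d\rho_0\le1/\delta$ with probability at least $1-\delta$. On this event the Donsker--Varadhan inequality gives, for all unit $v$,
\[
\int\Phi\,d\rho_v\le\mathrm{KL}(\rho_v\|\rho_0)+\log(1/\delta)=\beta^2/2+\log(1/\delta)\le J/10 .
\]
Thus $\Delta(\mu)\le\frac1{10}+\frac2{50}+\frac1{20}<\frac15$, and so $\Delta(\widehat\mu)\le\frac15$ too.

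Suppose $\widehat\mu\ne\mu$, and let $v$ be the direction of $\widehat\mu-\mu$. Draw $j$ uniformly and $u$ from $\rho_v$. The event $\langle u,v\rangle\ge1$ has probability $\frac12>\frac25$. So it contains a pair $(j,u)$ for which $T_j(u)$ is within $\varepsilon$ of both $\langle u,\mu\rangle$ and $\langle u,\widehat\mu\rangle$. For this pair, $\|\widehat\mu-\mu\|\le\langle u,\widehat\mu-\mu\rangle\le2\varepsilon$.
\end{proof}

We now prove the theorem. Write $q_*=q(n/D)$.

\medskip\noindent\emph{Case 1: $\cC=\mart$ or $q_*<16C_0^2\eta$.}
Here $\eta^{1-1/p}\le Cb_\cC(q_*)$. Take $J=\lceil\max\{10D,20\eta n\}\rceil\le n$ groups of size $\lfloor n/J\rfloor$, and $\beta=\sqrt r$. Let $T_j(u)$ be the sample mean of the projections. At most $\eta n\le J/20$ groups contain an outlier. Let $\mathcal B_j(u)$ be the event that the sample mean of the projected inliers of group $j$ is more than $\varepsilon$ away from $\langle u,\mu\rangle$. By \textbf{C2},
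\[
\int\E\big[|\langle u,X_t-\mu\rangle|^p\mid\mathcal F_{t-1}\big]\rho_v(du)\le4\sigma^p .
\]
By the Markov and von Bahr--Esseen inequalities, the integral in Lemma~\ref{lem:agg} is at most $8(\sigma/\varepsilon)^p\lfloor n/J\rfloor^{1-p}$. The lemma therefore applies with $\varepsilon=C\sigma(D/n+\eta)^{1-1/p}$.

\medskip\noindent\emph{Case 2: $\cC\in\{\iid,\ind\}$ and $q_*\ge16C_0^2\eta$.}
Here $L:=\log(n/(kD))\ge kq_*/2\ge96$. Take
\[
M=\lfloor e^{L/4}\rfloor,\quad J=\lceil10M^2D\rceil,\quad\beta=M\sqrt r,\quad q=\frac{q_*}{16C_0},\quad s=200\sigma .
\]
Then $JMk\le11e^{3L/4}Dk\le n$, so there is room for $J$ groups of $M$ blocks each. Also $q\ge C_0\eta$ and $\log M\ge L/8\ge C_0qk$. Let $T_j(u)$ be $T_\cC$ applied to the projections in group $j$.

For a block $B$, the function $s_B(u)=\big(k^{-1}\sum_{t\in B}\E|\langle u,X_t-\mu\rangle|^p\big)^{1/p}$ is a seminorm. By \textbf{C2}, $s_B(v)\le\sigma$ and $\int s_B(u-v)\rho_v(du)\le\sigma\sqrt r/\beta=\sigma/M$. So the maximum of $s_B(u)$ over the $M$ blocks of group $j$ has $\rho_v$-mean at most $2\sigma$, and exceeds $s$ on a set of $\rho_v$-measure at most $0.01$.

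For $u$ in this set, let $\mathcal B_j(u)$ be the sure event. For other $u$, let it be the complement of the event in Lemma~\ref{lem:scalar}. The groups of inliers are independent, so Lemma~\ref{lem:agg} applies with no exceptional groups and $\varepsilon=C\sigma b_\cC(q)\le C\sigma b_\cC(q_*)$. \qed

\subsection{Proof of Theorem~\ref{thm:low}}

We construct sequences with positive mean whose signs the adversary can make exactly uniform. Call a random vector \emph{sign-symmetric} if its law is invariant under changing the sign of any one coordinate. The first lemma shows when a single change is enough.

\begin{lemma}\label{lem:flip}
Let $S\in\{-1,1\}^l$ have density $\varphi$ with respect to the uniform law. In each of the following cases, $S$ can be made uniform by a randomized change of at most one coordinate:
\begin{itemize}
\item[(a)] $\max\varphi\le(1+1/l)\min\varphi$;
\item[(b)] $l\le g$, and the coordinates are i.i.d.\ with mean $1/(2g)$.
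\end{itemize}
\end{lemma}

\begin{proof}
Let $\varphi_t$ be the average of $\varphi$ over the first $t-1$ coordinates, and let $\partial_t=\varphi_t-\varphi_{t+1}$. Then $\partial_t$ is odd in coordinate $t$, and $\sum_{t\le l}\partial_t=\varphi-1$.

Suppose that $\sum_t(\partial_t)_+\le\varphi$. Given $S=s$, flip coordinate $t$ with probability $(\partial_t)_+(s)/\varphi(s)$, these events being disjoint. The mass arriving at $s$ along coordinate $t$ is $(\partial_t)_-(s)$. So the new density is $\varphi-\sum_t\partial_t=1$.

In case (a), $|\partial_t|\le\max\varphi-\min\varphi\le\varphi/l$. In case (b), with $\epsilon=1/(2g)$,
\begin{equation}\label{eq:causal}
\frac{(\partial_t)_+(s)}{\varphi(s)}=\frac{\epsilon\,\mathbf 1\{s_t=1\}}{\prod_{i\le t}(1+\epsilon s_i)}\le\frac{\epsilon}{(1-\epsilon)^g}\le\frac1g .
\end{equation}
The supposition therefore holds in both cases.
\end{proof}

The next lemma produces the extra logarithm for independent inliers. A block usually carries its mean in rare large values, and occasionally carries it in the bulk.

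\begin{lemma}\label{lem:ind}
Let $g\ge2$ and $m\ge3$ be integers, and let $\vartheta=(\log g)/(100g)$. There are $\nu\in(0,1)$ and laws $P_0,P_1$ on $\R\setminus\{0\}$, each with mean $\vartheta$ and second moment at most $3$, with the following property. For every $l\le mg$, a sample from $(1-\nu)P_0^l+\nu P_1^l$ can be made sign-symmetric by changing at most $m+1$ entries to nonzero values.
\end{lemma}

\begin{proof}
Let $U$ be uniform on $\{-1,1\}$ and $\gamma=\vartheta^2$. Call the values $\pm1/\vartheta$ \emph{spikes}. Writing $\delta_x$ for a point mass, set
\[
Q=(1-2\gamma)U+\gamma(\delta_{1/\vartheta}+\delta_{-1/\vartheta}),\qquad
P_0=(1-\gamma)U+\gamma\delta_{1/\vartheta},\qquad
P_1=Q+\tfrac\vartheta2(\delta_1-\delta_{-1}).
\]
The means and second moments are as claimed. Also $dP_0/dQ\le e^{3\vartheta}$ and $e^{-3\vartheta}\le dP_1/dQ\le e^{3\vartheta}$. With $\Lambda=e^{3\vartheta mg}=g^{3m/100}$, we get
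\[
P_0^l\le\Lambda Q^l,\qquad\Lambda^{-1}Q^l\le P_1^l\le\Lambda Q^l .
\]
Put $\nu=(2^mmg\Lambda)^{-1}\le1/2$. If $l\le m$, simply redraw all signs. Otherwise, first make at most $m$ changes as follows.
\begin{itemize}
\item If the sample came from $P_0^l$ and has fewer than $m$ spikes, redraw the signs of its spikes uniformly.
\item If the sample $x$ came from $P_1^l$, select it with probability $Q^l(x)/(\Lambda P_1^l(x))$. If it is selected, overwrite a uniformly random set of $m$ entries with independent symmetric spikes.
\end{itemize}
Consider the density of the result with respect to $Q^l$, at a point with $j$ spikes. The unselected part of $P_1^l$ contributes at most $\nu\Lambda$. The selected part has law $(\nu/\Lambda)Q^l$ before it is overwritten, so it contributes exactly
\begin{equation}\label{eq:sel}
\frac\nu\Lambda\binom jm\Big/\Big(\binom lm(2\gamma)^m\Big).
\end{equation}

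If $j<m$, then $P_0^l$ contributes $(1-\nu)2^{-j}\big(\frac{1-\gamma}{1-2\gamma}\big)^{l-j}\ge2^{-m}$, which does not depend on the signs. The remainder is at most $\nu\Lambda=2^{-m}/(mg)$.

If $j\ge m$, then~\eqref{eq:sel} does not depend on the signs, and the remainder is at most $\Lambda$. Since $\binom lm\le(eg)^m$, the term~\eqref{eq:sel} is at least $mg\Lambda$ provided that $(mg)^2\Lambda^3(4e\gamma g)^m\le1$. This holds because $m\ge3$, so that the $m$-th root of the left side is at most
\[
3g^{2/3}\cdot g^{9/100}\cdot\frac{4e\log^2g}{10^4g}\le\frac{12e}{10^4}\,g^{-1/5}\log^2g<1 .
\]

For every $j$, then, the density is a term independent of the signs plus a nonnegative term at most $1/(mg)\le1/l$ times as large. Since $Q$ is symmetric, the law of the signs given the absolute values satisfies Lemma~\ref{lem:flip}(a). One more change makes it uniform.
\end{proof}

Martingale inliers can lower their variance once the adversary has spent its budget. This removes the rare windows that our estimators exploit.

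\begin{lemma}\label{lem:mart}
Let $g\ge1$ be an integer and $\zeta=1/(32g)$. There are $\xi_1,\dots,\xi_g\in[-1,1]$ with
\[
\E[\xi_t\mid\xi_{<t}]=\zeta,\qquad\PP(\xi_t\ne0\mid\xi_{<t})\le15\zeta,
\]
that become i.i.d.\ and symmetric after at most one entry is changed.
\end{lemma}

\begin{proof}
Let $\widetilde\xi_t=-1$ if $|\xi_t|=1/2$, and $\widetilde\xi_t=\xi_t$ otherwise. Call time $t$ \emph{fresh} if no earlier entry of $\xi$ equals $\pm1/2$. We define the law recursively, using $\pi_t=\PP(t\text{ is fresh}\mid\widetilde\xi_{<t})$, which is a function of $\xi_{<t}$.

If $t$ is not fresh, let $\xi_t=1$ with probability $\zeta$ and $\xi_t=0$ otherwise. If $t$ is fresh, let $\xi_t$ equal $1,-1,\frac12,-\frac12$ with respective probabilities
\[
\zeta+\frac{3\zeta}{\pi_t},\qquad\frac{3\zeta}{\pi_t},\qquad\frac{\zeta}{2\pi_t},\qquad\frac{\zeta}{2\pi_t},
\]
and $0$ otherwise. As long as $\pi_t\ge1/2$, these probabilities sum to at most $15\zeta<1$. The conditional mean is always $\zeta$, and at most one entry is changed. Given $\widetilde\xi_{<t}$, each of the values $\widetilde\xi_t=\pm1$ has probability $4\zeta$, so $\widetilde\xi$ is i.i.d.\ and symmetric.

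It remains to check that $\pi_t\ge1/2$. We have $\pi_1=1$. By Bayes' rule, $1-\pi_{t+1}$ equals
\[
\frac{1-\pi_t}4,\qquad\frac14,\qquad(1-\pi_t)\frac{1-\zeta}{1-8\zeta}
\]
when $\widetilde\xi_t=1,-1,0$ respectively. By induction, $1-\pi_t\le\frac14(1-8\zeta)^{-(t-1)}\le\frac13$ for $t\le g$.
\end{proof}

Let $N$ be a multiple of $k$, and split $\{1,\dots,N\}$ into blocks of length $k$. A \emph{masking} for $\cC$ with \emph{drift} $\vartheta$ consists of random $\xi,\widetilde\xi\in\R^N$ and a set $O$ of positions, determined by $|\widetilde\xi|=(|\widetilde\xi_t|)_{t\le N}$, with three properties.
\begin{itemize}
\item[(i)] The sequence $\xi$ has the dependence structure of $\cC$, with $\E[\xi_t\mid\xi_{<t}]=\vartheta$ and $\E[|\xi_t|^p\mid\xi_{<t}]\le1$. For $\cC=\ind$, this need only hold conditionally on some random labels.
\item[(ii)] The sequences $\xi$ and $\widetilde\xi$ differ in at most $\eta k/3$ places of each block.
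\item[(iii)] Given $|\widetilde\xi|$, the signs of the nonzero entries of $\widetilde\xi$ outside $O$ are independent and uniform.
\end{itemize}
An interval $I$ with $|I|\ge k$ meets at most $3|I|/k$ blocks, so (ii) implies~\eqref{eq:model}. The labels in (i) are harmless: a lower bound on an error probability averaged over the labels also holds for some fixed value of them.

\begin{lemma}\label{lem:mask}
Let $1\le D\le n\le N\le5n$. Each class $\cC$ has a masking of length $N$ with
\[
\vartheta\ge cR_\cC(n/D),\qquad\E|O|\le D/100,\qquad\PP(O=\emptyset)\ge e^{-D/50}.
\]
\end{lemma}

\begin{proof}
It suffices to give one masking for each of the two terms of $R_\cC$.

For the first term, let $a=D/(100N)$. Let $\xi_t=\widetilde\xi_t$ be i.i.d., equal to $a^{-1/p}$ with probability $a$ and to $0$ otherwise. Let $O$ be the set of nonzero positions. The drift is $a^{1-1/p}$, and the bounds on $O$ hold.

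For the second term, let $m=\lfloor\eta k/3\rfloor-1$, so that $m\ge3$ and $m\ge\eta k/6$.

If $\cC=\mart$, let $g=\lceil k/m\rceil\le7/\eta$. Cut each block into at most $m$ pieces of length at most $g$. Fill them with independent copies of the sequence of Lemma~\ref{lem:mart}, shortened if necessary and multiplied by $(15\zeta)^{-1/p}$. The drift is at least $c\eta^{1-1/p}$, and we take $O=\emptyset$.

Otherwise let $q=q(n/D)$ and $g=\lceil8qk/m\rceil$, so that $24q/\eta\le g\le49q/\eta$. Declare each position \emph{active} independently with probability $q$. Inactive positions have $\xi_t=\widetilde\xi_t=0$. Active positions carry independent draws from a base law, multiplied by $(3q)^{-1/p}$. A block \emph{overflows} if it has more than $mg$ active positions. Let $O$ be the set of active positions in overflowing blocks.
\begin{itemize}
\item For $\cC=\iid$, the base law is the law on $\{-1,1\}$ with mean $1/(2g)$. In each block, cut the active positions into consecutive groups of $g$, the last one possibly shorter. Apply Lemma~\ref{lem:flip}(b) to each of the first $m$ groups.
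\item For $\cC=\ind$, give each block an independent label, equal to $1$ with probability $\nu$ and to $0$ otherwise. Use $P_1$ or $P_0$ accordingly as its base law. Apply Lemma~\ref{lem:ind} to the active entries of each block that does not overflow.
\end{itemize}
The active positions are exactly the nonzero entries of $\widetilde\xi$, so $O$ is determined by $|\widetilde\xi|$. Properties (i)--(iii) hold. The drift is $q(3q)^{-1/p}$ times the mean of the base law, and this is at least $c\,b_\cC(q)$.

If $q=1$, no block overflows. If $q<1$, then $qk\ge12+\log(n/(kD))$. The number $Y\sim\mathrm{Bin}(k,q)$ of active positions in a block then satisfies
\[
\E[Y\mathbf 1\{Y>mg\}]\le e^{-8qk}\,\E e^{2Y}\le e^{-qk}\le e^{-12}kD/n .
\]
Summing over the $N/k$ blocks gives $\E|O|\le D/100$. Blocks overflow independently, each with probability at most $e^{-qk}\le1/2$. Hence $\PP(O=\emptyset)\ge e^{-2\E|O|}$.
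\end{proof}

We now prove the theorem. Take the masking of Lemma~\ref{lem:mask} with $N=k\lceil n/k\rceil$. We may give the estimator all $N$ observations.

\medskip\noindent\emph{Case 1: $r<16$ or $r\le\log(1/\delta)$.}
Then $D\le8\log(1/\delta)$, so $\PP(O=\emptyset)\ge\sqrt\delta$. Fix a unit vector $v$. Consider the two models $X_t=\pm\frac\sigma2\xi_tv$, observed as $\widetilde X_t=\pm\frac\sigma2\widetilde\xi_tv$. Both satisfy \textbf{C2}, and their means are $\sigma\vartheta$ apart. By (iii), the two laws of the observations agree on $\{O=\emptyset\}$. In one of the models, the error is therefore at least $\sigma\vartheta/2$ with probability at least $\sqrt\delta/2>\delta$.

\medskip\noindent\emph{Case 2: $r\ge16$ and $r>\log(1/\delta)$.}
Then $\E|O|\le r/50$. By the Gilbert--Varshamov bound, $\R^r\subset\R^d$ contains at least $e^{r/8}$ unit vectors at mutual distance at least $1$. Choose $v$ uniformly among them. Given $v$, let $Z_t$ be i.i.d.\ standard Gaussian vectors in $\R^r$ conditioned on $\langle v,Z_t\rangle>0$, independent of the masking. Set
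\[
X_t=\tfrac\sigma2\xi_tZ_t,\qquad\widetilde X_t=\tfrac\sigma2\widetilde\xi_tZ_t .
\]
The mean is $\sigma\vartheta v/\sqrt{2\pi}$. Even functions of $Z_t$ have their Gaussian law, so \textbf{C2} holds.

The data are a function of $|\widetilde\xi|$ and the vectors $\mathrm{sign}(\widetilde\xi_t)Z_t$ at the nonzero positions. The law of $|\widetilde\xi|$ does not depend on $v$. Given $v$ and $|\widetilde\xi|$, property (iii) shows that these vectors have density at most $2^{|O|}$ with respect to independent standard Gaussians. The mutual information between $v$ and the data is therefore at most $\E|O|\log2$. By Fano's inequality, any guess of $v$ is wrong with probability at least
\[
1-\frac{(r/50+1)\log2}{r/8}>\frac12 .
\]
So for some $v$, the error is at least $\sigma\vartheta/(2\sqrt{2\pi})$ with probability greater than $1/2$. \qed

\medskip\noindent\textbf{Remark.} In the scalar constructions for $\iid$ and $\mart$, the adversary needs no knowledge of the future. The flip probability~\eqref{eq:causal} depends only on $s_1,\dots,s_t$, and the rule in Lemma~\ref{lem:mart} is memoryless. For $\ind$, the adversary looks ahead within the current block. All three adversaries use the inliers, so our lower bounds do not cover outliers that are independent of the inliers.

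\subsection{Proof of Theorem~\ref{thm:cpup}}

Call a window \emph{pure} if it lies within one segment. By Theorem~\ref{thm:up} and a union bound, with probability at least $1-\delta$ the estimate on every pure window is within $\varepsilon_w$ of its mean. We work on this event.

If $j$ is flagged, then windows $j$ and $j+1$ do not lie in a common segment. Hence $|jw-\tau_i|<w$ for some $1\le i\le K$.

Conversely, fix $i$. If $\tau_i=jw$, then windows $j$ and $j+1$ are pure, and $j$ is flagged because $\theta-2\varepsilon_w>2\varepsilon_w$. If $(j-1)w<\tau_i<jw$, then windows $j-1$ and $j+1$ are pure by \textbf{A2}, and
\[
\|\widehat\mu_{j+1}-\widehat\mu_{j-1}\|\ge\theta-2\varepsilon_w>4\varepsilon_w .
\]
So $j-1$ or $j$ is flagged.

Each change point thus accounts for one flag or two consecutive flags. By \textbf{A2}, flags of different change points are not adjacent. The algorithm therefore outputs exactly one point for each $\tau_i$, within $w$ of it, and nothing else. \qed

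\subsection{Proof of Theorem~\ref{thm:cplow}}

We work along one coordinate axis. Choose a multiple $N$ of $k$ in $[4w,5w]$, and take the masking of Lemma~\ref{lem:mask} with $(w,D_w')$ in place of $(n,D)$. Let $G=\lfloor n/N\rfloor$. Since $n\ge10w$, we have $G-1\ge n/(15w)$.

Draw independent uniform signs $\omega_1,\dots,\omega_G$. Fill the $i$-th stretch of length $N$ with an independent copy of the masking, multiplied by $\sigma\omega_i/2$. Fill the remaining positions with part of one more copy, multiplied by $\sigma\omega_G/2$. For every $\omega$ and every value of the labels, \textbf{A1}--\textbf{A3} hold with jumps of size $\sigma\vartheta\ge c\sigma R_\cC(w/D_w')$.

Call a stretch \emph{silent} if its set $O$ is empty. This is determined by the absolute values of the data. Suppose that one of the first $G-1$ stretches is silent, and let $i$ be the first such stretch. By (iii), $\omega_i$ is uniform given the data and the other signs. Its two values give different sets of change points, since exactly one of these sets contains $iN$. Both sets consist of multiples of $N>2w$, so no output is correct for both.

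Any procedure therefore fails with probability at least
\[
\tfrac12\Big(1-\exp\big(-(G-1)e^{-D_w'/50}\big)\Big).
\]
Moreover,
\[
(G-1)e^{-D_w'/50}\ge\tfrac1{15}(n/w)^{49/50}(\delta/e)^{1/50}\ge0.6\,\delta^{1/50}.
\]
Since $1-e^{-x}\ge x/2$ on $[0,1]$, the failure probability is at least $0.15\,\delta^{1/50}$. This exceeds $\delta$ for $\delta\le1/10$. \qed

\subsection{Proof of Corollary~\ref{cor}}

Let $x$ be $w/D_w$ or $w/D_w'$. Then $x=n^{a+o(1)}$. For large $n$, we have $q(x)\ge\min\{1,a/(2a')\}$, and the first term of $R_\cC(x)$ is smaller than the second. The claim follows from Theorems~\ref{thm:cpup} and~\ref{thm:cplow}. \qed

\section{Conclusion}

A contamination budget that holds in every window of logarithmic length removes the effect of heavy tails on the bias for i.i.d.\ inliers. It reduces that effect to a logarithm for independent inliers, and leaves it unchanged for martingale inliers. The order $\sqrt\eta$ obtained by~\citet{BFL22} is thus optimal for their martingale model against a non-anticipating adversary. Under independence it is optimal only when $\eta k\gtrsim\log(n/(kD))$.

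Three questions remain open. The first is whether the improved rates can be attained in polynomial time in high dimension. The second is whether they can be attained without knowing $\eta$ and $k$. The third is the exact dependence of the change detection threshold on $r$ when $r\gg\log(n/(w\delta))$, where testing may be easier than estimation.

\end{document}
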